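# How Much War Will a Government Risk? Stochastic Armaments with Many Rebel Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor (2024) shows that a government facing rebels of uncertain strength may risk war even when some transfer would guarantee peace. We ask how much war it will risk, in the worst case over shock distributions. Suppose a peace-guaranteeing transfer exists. With one rebel group, peace has probability at least $1/e$, and this is sharp. With $n$ groups, provided war destroys at most half of the resources, we determine the worst case up to absolute constants for every profile of arms and shock ranges. It can be as low as order $n^{-1/2}$. For independent shocks with range at most $a$, the lowest order is $\max\{n^{-1/2},e^{-a}\}$, and there is a constant floor if no rebel group holds a majority of baseline arms. Whether or not peace can be guaranteed, the government attains at least a fraction $(1-o(1))/(n\ln n)$ of the highest feasible probability of peace, and this is asymptotically sharp.

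## 1 Introduction

An outsider deciding whether to intervene in a civil dispute needs to know how far the government can be trusted to keep the peace. Taylor (2024) studies a government which divides resources before a bounded shock to the rebels' arms is realised. Below a critical level of uncertainty, some divisions are accepted after every shock. Yet with uniform shocks the government sometimes passes over these *peace-guaranteeing transfers* and gambles on the rebels being weak.

Whether such a transfer exists depends on the shock only through its range, which an outsider might verify. Whether the government gambles depends on its beliefs, which an outsider rarely knows. This raises two questions. When a government could guarantee peace, how much war might it choose? And how does the answer change when the opposition consists of many groups?

To answer them, we extend Taylor's game to $n$ rebel groups and allow any joint distribution of shocks. We call the worst-case equilibrium probability of peace the *peace floor*. It depends first on a number $\theta$, the cost of guaranteeing peace relative to the resources which war destroys. A peace-guaranteeing transfer exists exactly when $\theta\le1$. In that case the floor with one rebel group is $e^{-\theta}$, so the probability of war never exceeds $1-1/e$.

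Our main results concern many groups, and assume that $\theta\le1$ and that war destroys at most half of the resources. We show that the floor is, up to absolute constants,
$$\rho=1-\theta+\theta\sqrt H,$$
where $H$ is a Herfindahl index of how uncertainty is spread among the groups. A government facing many similar groups at $\theta=1$ may therefore choose almost certain war when certain peace is available.

With independent shocks the floor is instead of order $\min\{1,\rho/u\}$, where $u$ measures the largest effect that one group's shock can have on the others' chances. It is bounded away from zero unless one rebel group holds most of the baseline arms. When each group's shock becomes negligible and $\theta$ tends to a limit below one, we obtain exact limits: $e^{-\theta}$ for independent shocks, just as with one group, and $1-\theta$ for arbitrary shocks.

Finally, we drop both assumptions and compare the government with a peacemaker who maximises the probability of peace. The largest ratio between their probabilities of peace is $e$ for one group and $(1+o(1))\,n\ln n$ for $n$ groups.

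*Literature Review:* The trade-off between better terms and a higher risk of war is central to Fearon (1995). Bester and Wärneryd (2006), Fey and Ramsay (2011) and Zheng (2019) study when conflict can be avoided with certainty. Our Proposition 1 is a routine condition of this kind, and our interest is in what a self-interested proposer does when it holds. Sorokin and Winter (2026) bound the probability of peace across distributions in a different game, a two-party war of attrition. The closest work is Taylor (2024), whose analysis of the government's choice has one rebel group and a uniform shock.

Cunningham (2006) and Gallop (2016) argue that additional actors obstruct peace. Rob (1989) and Mailath and Postlewaite (1990) show that agreement among many independent, privately informed parties can become vanishingly unlikely. In those results the surplus is too small to satisfy everyone's most demanding type. We study the opposite case, and find that numbers alone do not destroy agreement. Kleinberg and Yuan (2013) obtain a square-root law for the revenue of optimal mechanisms with independent private values. Our square-root law concerns the probability of agreement, for a single offer, with interdependent payoffs and arbitrary correlation.

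We borrow two techniques from robust pricing. Random offers which equalise performance across types appear in Bergemann and Schlag (2008). Distributions which leave a seller indifferent among prices, and the logarithmic bound used in Theorem 5, appear in Neeman (2003) and Condorelli and Szentes (2020).

Section 2 sets out the model, Section 3 states and discusses the results, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Model

### 2.1 Model Description

*Set Up:* A government, indexed by $0$, and rebel groups $1,\dots,n$ share resources worth $1$. Group $i$ has arms $y_i\in\mathbb R$. Each rebel group's arms receive a shock $\epsilon_i\in[\underline a_i,\overline a_i]$, where $\underline a_i<\overline a_i$, and we set $\epsilon_0=0$. *Uncertainty* is $a=\max_i(\overline a_i-\underline a_i)$. The players are risk neutral and know the joint distribution of the shocks.

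*Timing:*

1. The government proposes shares $\beta_0,\dots,\beta_n\ge0$ which sum to one.
2. The shocks are realised and observed.
3. Every group, including the government, accepts or fights. If all accept, the proposal is implemented. Otherwise all groups are drawn into war.

*Destructiveness of War:* The winner of a war receives $\alpha\in(0,1)$ and the others receive nothing. We write $\kappa=(1-\alpha)/\alpha$.

*Contest Success Function:* Group $i$ wins with probability
$$p_i=\frac{e^{y_i+\epsilon_i}}{\sum_{j=0}^n e^{y_j+\epsilon_j}}.$$
Each group acts as if pivotal and accepts when indifferent, so group $i$ accepts exactly when $\beta_i\ge\alpha p_i$.

*Baseline Arms:* Let $l_i$ be the value of $p_i$ when every shock is at its minimum. We call it group $i$'s *baseline share*. For rebels put
$$x_i=l_i\left(e^{\epsilon_i-\underline a_i}-1\right)\in[0,d_i],\qquad d_i=l_i\left(e^{\overline a_i-\underline a_i}-1\right),$$
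and let $x_0=d_0=0$. With $X=\sum_i x_i$, we have $p_i=(l_i+x_i)/(1+X)$. The largest possible value of $p_i$ is
$$\overline p_i=\frac{l_i+d_i}{1+d_i}=l_i+g_i,\qquad\text{where } g_i=(1-l_i)u_i\ \text{ and }\ u_i=\frac{d_i}{1+d_i}.$$

### 2.2 Discussion

For $n=1$ this is Taylor's game. The new ingredient is the dependence among shocks. Independence is natural when each militia solves its own recruitment problem. Correlation is natural when a foreign patron secretly chooses which militias to arm.

A *configuration* consists of $n$, $\alpha$, the arms and the shock intervals. We take the viewpoint of an outsider who knows the configuration but not the distribution.

**Definition 1.** The *peace floor* $\pi$ of a configuration is the infimum of the probability of peace over all joint distributions of the shocks on their intervals and all proposals which are optimal for the government. The *independent peace floor* $\pi^{\mathrm{ind}}$ is the same infimum over distributions with independent shocks.

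Our bounds on these floors do not depend on which optimal proposal is selected. They also remain true if we admit only distributions with positive continuous densities (Lemma 5).

## 3 Results

### 3.1 One Rebel Group: War Is Never Certain

Let $\Gamma=\sum_i g_i$ and
$$\theta=\frac{\Gamma}{\kappa}=\frac{\alpha\Gamma}{1-\alpha}.$$
Here $\alpha\Gamma$ is the extra transfer needed to pay every group for its best case rather than its baseline.

**Proposition 1.** *Some proposal is accepted by all groups for every profile of shocks in the given intervals if and only if $\theta\le1$.*

*Proof.* A proposal has this property exactly when $\beta_i\ge\alpha\overline p_i$ for all $i$. This is feasible exactly when $\alpha(1+\Gamma)\le1$. ∎

Thus $\theta=1$ corresponds to Taylor's critical level of uncertainty.

**Theorem 1.** *Suppose $n=1$ and $\theta\le1$. Then $\pi=e^{-\theta}$.*

Peace saves $1-\alpha$, which we call the *peace dividend*. We show that the government can always secure the fraction $e^{-\theta}$ of this dividend in expectation. It collects nothing from the dividend when war occurs, so its optimal proposal must produce peace at least this often.

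### 3.2 Many Rebel Groups: Correlation Can Make War Almost Certain

Define
$$H=\sum_{i=1}^n\left(\frac{g_i}{\Gamma}\right)^2\in\left[\frac1n,1\right],\qquad \rho=1-\theta+\theta\sqrt H.$$

**Theorem 2.** *Suppose $\alpha\ge1/2$ and $\theta\le1$. Then*
$$\max\left\{1-\theta,\ \frac{\theta\sqrt H}{352}\right\}\ \le\ \pi\ \le\ 1-\theta+64\,\theta\sqrt H.$$
*In particular, $\rho/353\le\pi\le64\rho$.*

For intuition, take $n$ identical groups and $\theta=1$. To guarantee peace, the government must pay each group as though it alone had received its best shock. Suppose that about $\sqrt n$ unidentified groups are strong and the rest are weak. The rebels then receive nearly the whole dividend.

The government has two ways to recover some of it. It can trim every transfer, because the strong groups dilute one another's chances. Or it can cut about $\sqrt n$ transfers deeply and hope to miss the strong groups. Each method recovers a fraction of order $n^{-1/2}$, and the lower bound shows that a mixture of the two does this well against every distribution.

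Now add a state in which all groups are weak together, with probability a large multiple of $n^{-1/2}$. A proposal tailored to that state captures the entire dividend when it occurs. The government prefers this bet, although it almost always ends in war.

### 3.3 Independence Protects Peace Unless One Group Dominates

Let $u=\max_i u_i$. Starting from the baseline, group $i$'s best shock multiplies every other group's winning probability by $1-u_i$. So $u$ is the largest proportional effect of this kind.

**Theorem 3.** *Suppose $\alpha\ge1/2$ and $\theta\le1$. There are absolute constants $c,C>0$ such that*
$$c\,\min\{1,\rho/u\}\ \le\ \pi^{\mathrm{ind}}\ \le\ C\,\min\{1,\rho/u\}.$$

The proof gives $c=10^{-8}$ and $C=90$. We have not optimised the constants in Theorems 2 and 3.

In the example above, independence makes it exponentially unlikely that all groups are weak together. However, the contest success function creates its own correlation. If one rebel group holds most of the arms, a good shock to that group weakens all the others at once, and the government can bet on this event instead.

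**Corollary 1.** *Consider all configurations with $n$ rebel groups, uncertainty $a$, $\alpha\ge1/2$ and $\theta\le1$.*

1. *The infimum of $\pi$ is $n^{-1/2}$, up to absolute constant factors.*
2. *The infimum of $\pi^{\mathrm{ind}}$ is $\max\{n^{-1/2},e^{-a}\}$, up to absolute constant factors.*
3. *If $l_i\le1/2$ for every rebel group, then $\pi^{\mathrm{ind}}\ge c/2$.*

When each group's shock is negligible, the constants can be removed.

**Theorem 4.** *Fix $\alpha\ge1/2$. Along any sequence of configurations with $u\to0$ and $\theta\to\theta_\infty<1$,*
$$\pi^{\mathrm{ind}}\to e^{-\theta_\infty}\qquad\text{and}\qquad\pi\to1-\theta_\infty.$$

For example, fix $l_0$ and $a$, and divide the rebels into $n\to\infty$ identical groups. Then $u\to0$ and $\theta\to(e^a-1)(1-l_0)/\kappa$. If this limit is $0.9$, the floor tends to about $0.41$ with independent shocks, the same as for a single group with $\theta=0.9$. With arbitrary shocks it tends to $0.1$.

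### 3.4 Beyond the Critical Level of Uncertainty

When $\theta>1$, some war may be unavoidable. We therefore compare the probability of peace $P$ under a government-optimal proposal with the highest probability of peace $Q$ under any proposal. Let $R_n$ be the supremum of $Q/P$ over all configurations with $n$ rebel groups, all distributions and all optimal proposals. Here $\alpha$ and $\theta$ are unrestricted.

**Theorem 5.** *We have $R_1=e$. For every $n$,*
$$n\sum_{k=1}^n\frac1k\ \le\ R_n\ \le\ 1+n+n\ln R_n,$$
*and $R_n=(1+o(1))\,n\ln n$.*

The lower bound uses $\alpha>n/(n+1)$ and a distribution with $Q=1$. So it matters whether peace can be guaranteed for every combination of shocks, as in Theorem 2, or only for the combinations which the government considers possible. The worst case has order $n^{-1/2}$ under the first guarantee and $1/(n\ln n)$ under the second.

### 3.5 Policy Implications

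With uniform shocks, Taylor finds a level of uncertainty below which further monitoring does not raise the probability of peace. An outsider who does not know the distribution cannot rely on such a level, since the floor in Theorem 1 is below one whenever $\theta>0$.

With a fragmented opposition, reducing uncertainty just enough to make guaranteed peace feasible may achieve very little. Theorem 2 shows that the margin $1-\theta$ is what protects peace. Under independence the margin is less important, and Theorem 3 directs attention to the arms of a dominant group.

## 4 Conclusion

A government which could guarantee peace with a single rebel group chooses peace with probability at least $1/e$. With many groups, and wars which destroy at most half of the resources, a constant floor survives if shocks are independent and no rebel group dominates. Correlation, or a dominant group when uncertainty is large, can lower the floor to order $n^{-1/2}$, but no further.

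We have not determined the best constants in Theorems 2 and 3, the limit of $\pi^{\mathrm{ind}}$ in Theorem 4 when $\theta_\infty=1$, or the many-group floors when $\alpha<1/2$.

## A Appendix

### A.1 Preliminaries

We describe a proposal by the *offer* $t=\beta/\alpha$, so that $t\ge0$ and $\sum_i t_i=1+\kappa$. Peace is the event $A_t=\{p_i\le t_i\text{ for all }i\}$. The government's expected payoff is $\alpha\,\mathbb E p_0+\alpha U(t)$, where
$$U(t)=\mathbb E\big[(t_0-p_0)\mathbf 1_{A_t}\big].$$
We call $t_0-p_0$ the *rent*.

Both $U(t)$ and $\mathbb P(A_t)$ are upper semicontinuous on the compact set of offers, so they attain their maxima. Write $U^*=\max U$. Taking $t_i=p_i^\circ+\kappa/(n+1)$, with $p^\circ$ in the support of $p$, shows that $U^*>0$. On $A_t$ the rent equals $\kappa-\sum_{i\ge1}(t_i-p_i)\in[0,\kappa]$. Hence every optimal offer satisfies
$$\mathbb P(A_t)\ge U^*/\kappa.\tag{1}$$

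Except in Section A.5, we assume $\theta\le1$. Put
$$\sigma=\kappa-\Gamma,\qquad\gamma=\Big(\sum_i g_i^2\Big)^{1/2}.$$
Then $\sigma/\kappa=1-\theta$, $\gamma/\kappa=\theta\sqrt H$ and $\sigma+\gamma=\rho\kappa$. We label the rebels so that group 1 has the largest baseline share among them. Thus $l_i\le1/2$ for $i\ge2$.

A *cut* is a vector $s=(s_0,\dots,s_n)$ with $0\le s_i\le\overline p_i$, and we write $|s|=\sum_i s_i$. It defines the offer with $t_i=\overline p_i-s_i$ for $i\ge1$ and $t_0=l_0+\sigma+\sum_{i\ge1}s_i$. Let $v_i=\overline p_i-p_i\ge0$. If $s\le v$ in every coordinate, then all groups accept and the rent is at least $\sigma+|s|$. Therefore any random cut drawn independently of the shocks satisfies
$$U^*\ge\mathbb E\big[(\sigma+|s|)\mathbf 1\{s\le v\}\big].\tag{2}$$
In particular, $U^*\ge\sigma$.

Next define
$$z_i=\frac{(1-l_i)x_i}{1+x_i}\in[0,g_i],\qquad Z=\sum_i z_i,\qquad Y_i=\frac{X-x_i}{1+X}.$$
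Note that $z_i\le x_i$. The identity $p_i=(l_i+z_i)(1-Y_i)$ gives
$$v_i\ge g_i-z_i,\qquad v_i\ge\overline p_iY_i,\qquad l_i+z_i\le p_i+\overline p_iY_i.\tag{3}$$
We also have
$$Y_i\le\sum_{j\ge1,\ j\ne i}\frac{x_j}{1+x_j}=\sum_{j\ge1,\ j\ne i}\frac{z_j}{1-l_j}.\tag{4}$$
Since $l_0\le1-l_j$ for $j\ge1$, it follows that $l_0-p_0=l_0Y_0\le Z$. Hence
$$U(t)\le(t_0-l_0)\,\mathbb P(A_t)+\mathbb E[Z\mathbf 1_{A_t}].\tag{5}$$

### A.2 Proofs for Section 3.1

#### Proof of Theorem 1

Write $g=g_1\le\kappa$ and $z=z_1=p_1-l_1$. For $r\in[0,g]$, the offer $t_1=l_1+r$ gives peace exactly when $z\le r$, with rent $\kappa-r+z$.

Choose $r=\min\{g,\kappa\xi\}$, where $\xi$ is a standard exponential variable. By memorylessness, the expected rent given $z$, counting war as zero, is
$$e^{-z/\kappa}\big(\kappa-\mathbb E\min\{g-z,\kappa\xi\}\big)=e^{-z/\kappa}\,\kappa e^{-(g-z)/\kappa}=\kappa e^{-g/\kappa}.\tag{6}$$
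So $U^*\ge\kappa e^{-\theta}$, and (1) gives $\pi\ge e^{-\theta}$.

Conversely, let $z$ have distribution function $F(r)=e^{(r-g)/\kappa}$ on $[0,g]$, with an atom of mass $e^{-\theta}$ at zero. Every $r\in[0,g]$ yields
$$\kappa F(r)-\int_0^rF=\kappa e^{-\theta},$$
and no other offer does better. Now mix this distribution with a point mass at $z=0$ of weight $\delta>0$. Only $r=0$ earns the maximal rent $\kappa$ at $z=0$, so it becomes the unique optimum. Its probability of peace is $(1-\delta)e^{-\theta}+\delta$. Let $\delta\to0$. ∎

### A.3 Proofs for Section 3.2

In Sections A.3 and A.4 we assume $\alpha\ge1/2$, so that $\Gamma\le\kappa\le1$. We need four lemmas. The first bounds what the government gains by trimming transfers.

**Lemma 1.** *For every distribution and every $\eta>0$, we have $\eta\,\mathbb P(Z\ge\eta)\le84\,U^*$.*

*Proof.* We may assume $\eta\le\Gamma\le1$. By (2), it suffices to find a random cut for which $|s|\mathbf 1\{s\le v\}$ has expectation at least $\eta/84$ at each shock profile with $Z\ge\eta$. Call a rebel group *large* if $\overline p_i\ge2/3$. Since $u_i\le\overline p_i$, every other group has $x_i\le d_i<2$.

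*Case 1: at least two rebel groups are large.* Fix two of them. At any profile, one of the two has $p_i\le1/2$ and so $v_i\ge1/6$. Cut one of them, chosen by a fair coin, by $1/6$. The expectation is at least $1/12\ge\eta/12$.

*Case 2: no rebel group is large.* Independently for $i=0,\dots,n$, let $s_i=l_i\eta/7$ with probability $1/2$ and $s_i=0$ otherwise. Fix a profile with $Z\ge\eta$, and let $k$ be a rebel with the greatest $x_k$. For $i\ne k$ we have $X-x_i\ge X/2\ge\eta/2$, so
$$Y_i\ge\frac{\eta/2}{3+\eta/2}\ge\frac\eta7.$$
By (3), $s\le v$ whenever $s_k=0$. As $l_k<2/3$, the expectation is at least $\frac14(1-l_k)\frac\eta7\ge\frac\eta{84}$.

*Case 3: exactly one rebel group, $k$, is large.* Let
$$T=\sum_{i\ne k}\overline p_i=1-l_k+\Gamma-g_k,$$
where the sum includes the government. Then $T\ge\max\{\Gamma,1-l_k\}$. Put $y=\eta/(2T)\le1/2$, and fix a profile with $Z\ge\eta$.

Suppose $x_k/(1+x_k)\ge y$. Then $Y_i\ge x_k/(3+x_k)\ge y/3$ for all $i\ne k$. The cut with $s_k=0$ and $s_i=\overline p_iy/3$ for $i\ne k$ therefore satisfies $s\le v$, and $|s|=\eta/6$.

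Otherwise $x_k<1$ and $z_k<(1-l_k)y\le\eta/2$. Hence $X-x_k\ge Z-z_k\ge\eta/2$, and
$$Y_k\ge\frac{\eta/2}{2+\eta/2}\ge\frac\eta5.$$
The cut of group $k$ alone by $2\eta/15$ then satisfies $s\le v$.

Choosing between these two cuts by a fair coin gives at least $\eta/15$. ∎

**Lemma 2.** *For every distribution, $\gamma\le352\,U^*$.*

*Proof.* Let $\xi_1,\dots,\xi_n$ be independent standard exponential variables. Set $s_0=0$ and $s_i=(g_i-\gamma\xi_i)^+$ for $i\ge1$.

Fix the shocks. The event $\{\gamma\xi_i\ge z_i\text{ for all }i\ge1\}$ has probability $e^{-Z/\gamma}$, and on it $s\le v$ by (3). Conditional on this event, $s_i$ has the distribution of $(g_i-z_i-\gamma\xi)^+$ for a standard exponential $\xi$. With $b=g_i/\gamma\le1$, its conditional mean is at least
$$\mathbb E(g_i-\gamma\xi)^+-z_i=\gamma(b-1+e^{-b})-z_i\ge\frac{g_i^2}{3\gamma}-z_i.$$
Summing and using (2),
$$U^*\ge\mathbb E\big[e^{-Z/\gamma}(\gamma/3-Z)^+\big]\ge\frac\gamma{16}\,\mathbb P(Z<\gamma/4).$$
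Lemma 1 gives $\gamma\,\mathbb P(Z\ge\gamma/4)\le336\,U^*$. Adding the two bounds proves the claim. ∎

The next lemma replaces the peace event by separate restrictions on each group's shock.

**Lemma 3.** *Suppose $x_1/(1+x_1)\le\hat u$ almost surely. For every offer $t$ and every $\zeta\ge0$, there are numbers $c_1,\dots,c_n$ such that, almost surely, $z_i\le c_i$ for all $i\ge1$ on $A_t\cap\{Z\le\zeta\}$, and*
$$t_0-l_0\le\sigma+\sum_{i\ge1}(g_i-c_i)+4\zeta+(1-l_1+\Gamma)\hat u.$$

*Proof.* Take $c_i=t_i-l_i+\overline p_i\big(2\zeta+\hat u\,\mathbf 1\{i\ne1\}\big)$. Since $l_j\le1/2$ for $j\ge2$, the first claim follows from (3) and (4). For the second, use $t_0-l_0=\kappa-\sum_{i\ge1}(t_i-l_i)$, together with $\sum_{i\ge1}\overline p_i\le2$ and $\sum_{i\ge2}\overline p_i\le1-l_1+\Gamma$. ∎

Let $\nu$ be the following distribution. We have $x_1=0$, and independently for each $i\ge2$, $x_i=d_i$ with probability $g_i/\gamma$ and $x_i=0$ otherwise. Then $\mathbb E_\nu Z\le\gamma$.

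**Lemma 4.** *If $q=\nu(A_t)>0$, then $t_0-l_0\le\sigma+10\gamma/q$.*

*Proof.* Apply Lemma 3 with $\hat u=0$ and $\zeta=2\gamma/q$. By Markov's inequality $\nu(Z>\zeta)\le q/2$, so $\nu(z_i\le c_i\text{ for all }i\ge1)\ge q/2$. In particular every $c_i\ge0$.

Let $S=\{i\ge2:c_i<g_i\}$. Then $q/2\le\prod_{i\in S}(1-g_i/\gamma)$, and so $\sum_{i\in S}g_i\le\gamma\ln(2/q)$. Therefore
$$\sum_{i\ge1}(g_i-c_i)\le g_1+\gamma\ln(2/q)\le\gamma\big(1+\ln(2/q)\big)\le2\gamma/q.$$
Adding $4\zeta=8\gamma/q$ gives the result. ∎

#### Proof of Theorem 2

The lower bound follows from (1), $U^*\ge\sigma$ and Lemma 2.

For the upper bound we may assume $\sigma+64\gamma<\kappa$. Put $\delta=(\sigma+32\gamma)/\kappa$. Let $x=0$ with probability $\delta$, and otherwise draw $x$ from $\nu$. The offer with $t_i=l_i$ for all $i\ge1$ earns rent $\kappa$ at $x=0$. Hence $U^*\ge\sigma+32\gamma$.

Let $t$ be optimal and let $q=\nu(A_t)$. Its probability of peace is at most $\delta+(1-\delta)q$, so it suffices to prove that $(1-\delta)q\le32\gamma/\kappa$. Suppose not, and put $b=10\gamma/q$. By (5) and Lemma 4,
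$$\sigma+32\gamma\le(\sigma+b)\big(\delta+(1-\delta)q\big)+\gamma\le\sigma-\sigma(1-\delta)(1-q)+\delta b+11\gamma.$$
That is,
$$21\gamma+\sigma(1-\delta)(1-q)\le\delta b.\tag{7}$$
If $q>1/2$, then $\delta b<20\gamma$, which contradicts (7). If $q\le1/2$, our supposition gives $b<\frac{10}{32}\kappa(1-\delta)$. Hence $\delta b<\frac{10}{32}\sigma(1-\delta)+10\gamma$, which again contradicts (7). ∎

### A.4 Proofs for Section 3.3

#### Proof of Theorem 3

*Lower bound.* Let the shocks be independent, let $t$ be optimal and write $P=\mathbb P(A_t)>0$.

We first control $Z$. Independence gives $\operatorname{Var}Z\le\gamma^2/4$, so $\mathbb P(Z\ge\mathbb EZ-\gamma)\ge3/4$ by Chebyshev's inequality. Lemmas 1 and 2 then give
$$\mathbb EZ\le\gamma+112\,U^*\le464\,U^*.\tag{8}$$

Apply Lemma 3 with $\hat u=u_1$ and $\zeta=\mathbb EZ+\gamma/\sqrt P$, and let $q_i=\mathbb P(z_i>c_i)$. Chebyshev's inequality gives $\mathbb P(Z>\zeta)\le P/4$, so $\prod_i(1-q_i)\ge P/2$. Hence every $c_i\ge0$, and
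$$\sum_iq_i\le\ln(2/P)\le L:=2/\sqrt P.$$

Put $e_i=(g_i-c_i)^+\le\gamma$. Cut each rebel group $i$ by $e_i$, independently with probability $\tau=1/(2L)$. By (3), $z_i\le c_i$ implies $e_i\le v_i$. So (2) gives
$$U^*\ge\sum_ie_i\,\tau(1-q_i)\prod_{j\ne i}(1-\tau q_j)\ge\frac1{4L}\sum_ie_i(1-q_i).$$
It follows that $\sum_ie_i\le4LU^*+\gamma L$.

Also $(1-l_1+\Gamma)u_1=g_1+\Gamma u_1\le\gamma+\kappa u$. Lemma 3 now yields
$$t_0-l_0\le\sigma+\gamma+4\,\mathbb EZ+\kappa u+\frac{8U^*+6\gamma}{\sqrt P}.$$
By the Cauchy–Schwarz inequality, $\mathbb E[Z\mathbf 1_{A_t}]\le P\,\mathbb EZ+\gamma\sqrt P/2$. Substitute both bounds into (5), and use $P\le\sqrt P$, $\sigma\le U^*$, Lemma 2 and (8):
$$U^*\le\sqrt P\,\big(\sigma+7.5\gamma+5\,\mathbb EZ+8U^*\big)+P\kappa u\le5000\sqrt P\,U^*+P\kappa u.$$
One of the last two terms is at least $U^*/2$. So either $P\ge10^{-8}$, or
$$P\ge\frac{U^*}{2\kappa u}\ge\frac{\rho}{706\,u},$$
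where we used $\rho\kappa=\sigma+\gamma\le353\,U^*$.

*Upper bound.* We may assume $u>90\rho$. Since $\gamma\le\rho$, a group with $u_i=u$ has $1-l_i=g_i/u<1/90$, so it is group 1. Every other group has $u_i\le2\gamma<1/2$, and so $d_i<1$.

Put $\delta=45\rho/u<1/2$. Draw $x_2,\dots,x_n$ as under $\nu$. Independently, let $x_1=d_1$ with probability $\delta$ and $x_1=0$ otherwise. These shocks are independent, and $\mathbb EZ\le2\gamma$.

When $x_1=d_1$, we have $Y_i\ge d_1/(2+d_1)\ge u/2$ for all $i\ne1$. Use the cut with $s_1=0$ and $s_i=\overline p_iu/2$ for $i\ne1$. Since $\sum_{i\ne1}\overline p_i=1-l_1+\Gamma-g_1\ge\Gamma$, (2) and (3) give
$$U^*\ge\delta(\sigma+u\Gamma/2)\ge\delta u\kappa/2=22.5\,\rho\kappa.$$

Now take any offer with $P=\mathbb P(A_t)\ge2\delta$. Then $\nu(A_t)\ge P-\delta\ge P/2$. By (5) and Lemma 4,
$$U(t)\le P(\sigma+20\gamma/P)+2\gamma\le22\,\rho\kappa.$$
Such an offer is not optimal. So every optimal offer has $P<90\rho/u$. ∎

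#### Proof of Corollary 1

Write $\lambda=e^a$.

*Part 1.* Since $H\ge1/n$, we have $\rho\ge n^{-1/2}$. For equality, take identical rebel groups which are small enough that $\Gamma\le1$, and set $\alpha=1/(1+\Gamma)$. Now apply Theorem 2.

*Part 2.* Clearly $\rho/u\ge\rho\ge n^{-1/2}$. Let $u=u_k$. As $g_i\le d_i\le(\lambda-1)l_i$, we have
$$u\Gamma\le g_k+u(\lambda-1)(1-l_k)=\lambda g_k\le\lambda\gamma.$$
Hence $u\kappa\le\sigma+\lambda\gamma\le\lambda\rho\kappa$, so $\rho/u\ge1/\lambda$. Theorem 3 gives the lower bound.

The upper bound is trivial if $n=1$ or $\lambda<2$. Otherwise give every shock the range $a$. Take $l_1=1-\eta$ and $l_i=\eta/n$ for the other $n$ groups, including the government, and set $\alpha=1/(1+\Gamma)$. As $\eta\to0$,
$$\frac{g_1}\eta\to\frac{\lambda-1}\lambda,\qquad\frac{g_i}\eta\to\frac{\lambda-1}n\quad(i\ge2),\qquad u\to1-\frac1\lambda\ge\frac12.$$
Also $\alpha\to1$ and $\theta=1$. The limit of $\rho/u=\gamma/(\Gamma u)$ is thus at most $4(\lambda^{-1}+n^{-1/2})$, and Theorem 3 applies.

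*Part 3.* Here $u\le2\gamma\le2\rho$, so Theorem 3 gives $\pi^{\mathrm{ind}}\ge c/2$. ∎

#### Proof of Theorem 4

We have $\gamma^2\le u\Gamma\to0$, so the limit of $\pi$ follows from Theorem 2. For independent shocks, let $t$ be any optimal offer and write $P=\mathbb P(A_t)$. By (1), $P\ge1-\theta$, which is bounded away from zero along the tail of the sequence.

*Upper bound.* Let $x_i=0$ with probability $e^{-g_i/\kappa}$ and $x_i=d_i$ otherwise, independently. The offer with $t_i=l_i$ for all $i\ge1$ shows that $U^*\ge\kappa e^{-\theta}$.

Since $\mathbb EZ\le\gamma^2/\kappa$, we have $\mathbb P(Z>\gamma)\to0$. Apply Lemma 3 with $\zeta=\gamma$ and $\hat u=u$. Eventually $A_t\cap\{Z\le\gamma\}$ has positive probability, so every $c_i\ge0$. Let $b=\sum_{i:c_i<g_i}g_i\le\Gamma$. Then
$$P\le e^{-b/\kappa}+o(1),\qquad t_0-l_0\le\sigma+b+o(1).$$
By (5), $\kappa e^{-\theta}\le(\sigma+b)e^{-b/\kappa}+o(1)$. With $r=(\sigma+b)/\kappa\in[0,1]$, this reads $1\le re^{1-r}+o(1)$, which forces $r\to1$. Hence $b/\kappa\to\theta_\infty$ and $\limsup P\le e^{-\theta_\infty}$.

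*Lower bound.* Take any sequence of independent distributions. Let $R=U^*/P\in[\sigma,\kappa]$ be the expected rent conditional on peace. Pass to a subsequence along which $P\to P_\infty$ and $R\to R_\infty$, and write $\sigma_\infty=\kappa(1-\theta_\infty)>0$.

Let $D=\max_id_i\to0$. Then
$$\sum_{i=0}^n(l_i+d_i)=\sum_{i=0}^n\overline p_i(1+d_i)\le(1+D)(1+\Gamma).\tag{9}$$
In particular $\sum_id_i^2\to0$. Put $m=1+\mathbb EX\ge1$. By Chebyshev's inequality, we may choose $\omega\to0$ so that the event
$$B=\{(1-\omega)m\le1+X\le(1+\omega)m\}$$
has probability tending to one. On $B$ we have $p_0=l_0/m+o(1)$. Hence $R=t_0-l_0/m+o(1)$.

For $i\ge1$, let
$$b_i=\min\{l_i+d_i,\ (1+\omega)mt_i\},\qquad F_i=\mathbb P(l_i+x_i\le b_i).$$
On $A_t\cap B$, every $l_i+x_i\le b_i$. So $\prod_iF_i\ge P-o(1)$, and eventually $b_i\in[l_i,l_i+d_i]$ for all $i$.

Fix $\tau\in(0,1)$. Independently for each $i\ge1$, let $b_i'=b_i$ with probability $\tau$ and $b_i'=l_i+d_i$ otherwise. Offer the rebels $t_i'=b_i'/((1-\omega)m)$. By (9) and $\sigma_\infty>0$, this is eventually feasible.

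All rebels accept on $B\cap\{l_i+x_i\le b_i'\text{ for all }i\ge1\}$. By the weighted AM–GM inequality, this event has probability at least
$$\prod_i(1-\tau+\tau F_i)-o(1)\ge\prod_iF_i^\tau-o(1)\ge P^\tau-o(1).$$

The variance of $t_0'$ is $O(\sum_id_i^2)\to0$. By (9), its mean satisfies
$$\mathbb Et_0'-\frac{l_0}m\ge\tau\Big(t_0-\frac{l_0}m\Big)+(1-\tau)\Big(1+\kappa-\sum_{i=0}^n\frac{l_i+d_i}m\Big)-o(1)\ge\tau R+(1-\tau)\sigma-o(1).$$
So with probability tending to one, the rent is at least $\tau R+(1-\tau)\sigma-o(1)$. This is positive, so the government accepts as well. Optimality of $t$ therefore gives
$$P_\infty R_\infty\ge P_\infty^\tau\big(\tau R_\infty+(1-\tau)\sigma_\infty\big).$$
Since $R_\infty\le\kappa$, we obtain $P_\infty^{1-\tau}\ge1-(1-\tau)\theta_\infty$. Raising both sides to the power $1/(1-\tau)$ and letting $\tau\to1$ yields $P_\infty\ge e^{-\theta_\infty}$. ∎

### A.5 Proofs for Section 3.4

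#### Proof of Theorem 5

*Upper bound.* Let $t^\circ$ attain $Q$, and write $A=A_{t^\circ}$ and $w_i=t_i^\circ-p_i$. On $A$, the $w_i$ are nonnegative and sum to $\kappa$.

The offer $t^\circ$ shows that $\mathbb E[w_0\mathbf 1_A]\le U^*$. Moving an amount $r>0$ from rebel $i$ to the government shows that $r\,\mathbb P(A\cap\{w_i\ge r\})\le U^*$. (The move is feasible whenever this event is nonempty.) Put $M=\kappa Q/U^*$, so that $M\ge Q/P\ge1$ by (1). For $i\ge1$,
$$\mathbb E[w_i\mathbf 1_A]\le\int_0^\kappa\min\{Q,U^*/r\}\,dr=U^*(1+\ln M).$$
Summing over $i=0,\dots,n$ gives $M\le1+n+n\ln M$.

By concavity, the solutions $M\ge1$ of this inequality form a bounded closed interval with left endpoint $1$. So $R_n$ is finite and satisfies the same inequality. For large $n$ this forces $R_n\le n^2$. Substituting back twice gives $R_n\le n\ln n+O(n\ln\ln n)$.

*One group.* Put $z=\kappa-w_1$, which lies in $[0,\kappa]$ on $A$. For $r\in[0,\kappa]$, the offer $t_1=t_1^\circ-\kappa+r$ gives peace with rent $\kappa-r+z$ on $A\cap\{z\le r\}$. It is feasible whenever that event is nonempty. Calculation (6) with $g=\kappa$ gives $U^*\ge\kappa Q/e$, so $R_1\le e$. Theorem 1 with $\theta=1$ gives equality.

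*Lower bound.* Let $h_n=\sum_{k=1}^n1/k$. Take $\kappa<1/n$ and $t_i^\circ=(1+\kappa)/(n+1)$ for all $i$, so that $t_i^\circ>\kappa$.

Draw $K\in\{1,\dots,n\}$ with $\mathbb P(K=k)=1/(kh_n)$, and then draw a uniformly random set of $K$ rebels. Let $w_i=\kappa/K$ on this set and $w_i=0$ for all other groups. The vector $p=t^\circ-w$ is positive and sums to one. It is therefore generated by $y_i=0$ and the bounded shocks $\epsilon_i=\ln(p_i/p_0)$. The offer $t^\circ$ shows that $Q=1$.

Consider any offer, written as $t_i=t_i^\circ-s_i$ for $i\ge1$, with $s_i$ of either sign. Its rent is $\sum_{i\ge1}s_i$. Suppose $U(t)>0$, and let $m\ge1$ be the number of positive $s_i$. Let $j\le n$ be the largest integer with $\max_is_i\le\kappa/j$. The rent is then at most $m\kappa/j$. Peace requires that $K\le j$ and that the random set contain all $m$ groups. Hence
$$U(t)\le\frac{m\kappa}j\sum_{k=m}^j\frac1{kh_n}\frac{\binom km}{\binom nm}=\frac\kappa{jh_n}\frac{\binom jm}{\binom nm}\le\frac\kappa{nh_n}.$$

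The offer with every $s_i=\kappa/n$ attains this bound. It gives peace exactly when $K=n$, and it is the only offer which gives peace with rent $\kappa$ in that state. Mixing in an extra weight $\delta$ on that state makes it uniquely optimal, with $P=(1-\delta)/(nh_n)+\delta$. Letting $\delta\to0$ gives $R_n\ge nh_n$. ∎

### A.6 Continuous Distributions

**Lemma 5.** *Fix a configuration. Suppose that under $\mu$ every optimal offer has probability of peace at most $b$. If $\mu_k\to\mu$ weakly and $t^k$ is optimal under $\mu_k$, then $\limsup_k\mu_k(A_{t^k})\le b$.*

*Proof.* Pass to a subsequence which attains the limit superior and along which $t^k\to t$. The functions $\mathbf 1_{A_t}$ and $(t_0-p_0)\mathbf 1_{A_t}$ are bounded and jointly upper semicontinuous in the offer and the shocks. Writing $U_k^*$ for the optimal value under $\mu_k$, we therefore have
$$\limsup_k\mu_k(A_{t^k})\le\mu(A_t),\qquad\limsup_kU_k^*\le U(t).$$

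Let $t^*$ be optimal under $\mu$, so that $t_0^*>0$. Move a small amount $\eta$ from the government to each rebel. The value of the resulting offer is at least the expectation of
$$(t_0^*-n\eta-p_0)^+\,\mathbf 1\{p_i<t_i^*+\eta\text{ for all }i\ge1\},$$
which is lower semicontinuous in the shocks. So $\liminf_kU_k^*\ge U^*-n\eta$ for every small $\eta$. It follows that $t$ is optimal under $\mu$, and so $\mu(A_t)\le b$. ∎

Each upper bound in Theorems 1–4 was proved for every optimal offer under the distribution we constructed. That distribution is a weak limit of distributions with positive continuous densities, which can be taken independent when it is independent. By Lemma 5, the same bounds hold when the floors are defined using only such distributions.
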